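# Bounded Temperature, Vanishing Nuisance: An Elementary Proof of Score–Encoder Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) studies population contrastive learning with linear encoders and a learned temperature. Its main theorem states that every nuisance interaction disappears from the similarity score when the temperature stays between two positive constants. The proof uses o-minimal geometry to establish convergence of the trajectory. We prove the theorem with one inner product and one integration. The argument needs no lower temperature bound, and it bounds the cube of the off-signal score norm by the remaining loss. We also give elementary proofs of the companion results: the temperature stays away from zero, and generic initialization almost surely leads to bounded temperature and a nonzero shared score. No o-minimal or invariant-manifold theorem is used. As a by-product, the off-signal blocks decay as $O(t^{-2/3})$.

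## 1 Introduction

Two encoders can each respond to nuisance variables while their inner product ignores those variables. Anonymous (2026), called *the source paper* below, names this *score–encoder separation* and proves it for a linear–Gaussian gradient flow. Its Theorem 1 shows that the off-signal score blocks vanish under bounded temperature. Its Corollaries 2–4 show that this regime is generic, that shared signal survives, and that neither encoder loses its nuisance in finite time.

The original proof of Theorem 1 first shows that the whole state converges. That step uses integration of subanalytic functions (Cluckers & Miller, 2011), o-minimality of $\mathbb R_{\mathrm{an,exp}}$ (van den Dries et al., 1994), and the finite-length theorem of Kurdyka (1998). The proof of genericity adds normally hyperbolic manifolds, two families of smoothed vector fields, and a time-dependent center-stable construction. The trajectory analysis occupies about thirty pages.

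The main theorem does not require convergence of the state. At every instant, the speed of the flow bounds the squared off-signal score norm, and the squared speed is integrable.

This paper contributes the following:

- A short proof of the main theorem, with a weaker hypothesis and a quantitative conclusion. It is contained in Sections 3 and 4.2 and uses no appendix.
- A proof of convergence from one matrix identity, which also gives a decay rate.
- A proof of almost-sure non-collapse at every prescribed initial temperature. One quadratic form replaces both invariant-manifold constructions.

No result of the source paper is assumed.

## 2 Related Work

The only earlier proof we know is the source paper's. The model, the flow identities, and the qualitative statements are due to its authors. Our appendices also reuse several of their ideas, with new or shortened proofs. These are the logarithmic modulus of the normalizer, the temperature-floor argument, the monotonicity of $\tau\mathcal L$, the unstable signal direction, the Gram difference, and the nuisance-rank barrier (their results A.4, C.2, C.8, C.9, C.16, and C.17).

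Drawing asymptotic conclusions from dissipation is classical (LaSalle, 1960), as is deducing finite length from a gradient inequality (Łojasiewicz, 1963). Josz & Ouyang (2026) obtain the exponent $3/4$ at global minimizers of matrix factorization. Elhishi et al. (2026) prove an explicit inequality at small loss by multiplying the layer gradients. Lemma B.1 uses the same product. It adds a partial-isometry identity that treats all critical values at once, uniformly as the temperature tends to zero.

Quadratic cone conditions are a standard tool in stable-manifold theory (Zgliczyński, 2009). The covering and pull-back step in saddle avoidance follows Lee et al. (2016) and Panageas & Piliouras (2017). Muşat & Boumal (2026) point out that only the measure of the center-stable set matters. We bound that measure directly, without constructing an invariant graph.

## 3 Problem Setup

### 3.1 The two-modality model

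Let $d_1,d_2>r\ge1$ and $d\ge1$. The observations are
$$X=A\begin{bmatrix}z\\ \xi_x\end{bmatrix}+\varepsilon_x\in\mathbb R^{d_1},\qquad Y=B\begin{bmatrix}z\\ \xi_y\end{bmatrix}+\varepsilon_y\in\mathbb R^{d_2},$$
where $A=[A_s\ A_\perp]$ and $B=[B_s\ B_\perp]$ are orthogonal. The five sources are independent centered isotropic Gaussians. Their coordinate variances are $1$ for $z\in\mathbb R^r$, $\nu^2$ for $\xi_x,\xi_y$, and $\sigma^2$ for $\varepsilon_x,\varepsilon_y$. Put $a=1+\sigma^2$ and $b=\sigma^2+\nu^2$, and assume $b>0$.

Orthogonal changes of input coordinates preserve the gradient flow, so we take $A$ and $B$ to be identity matrices. Then
$$\Sigma_x=\operatorname{diag}(aI_r,bI_{d_1-r}),\qquad \Sigma_y=\operatorname{diag}(aI_r,bI_{d_2-r}),\qquad J:=\mathbb E[YX^\top]=B_sA_s^\top .$$

### 3.2 Score, loss, and signal–nuisance blocks

Matrix norms and inner products are Frobenius. The encoders are nonzero matrices
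$$W_A=[W_{A,s}\ W_{A,\perp}]\in\mathbb R^{d\times d_1},\qquad W_B=[W_{B,s}\ W_{B,\perp}]\in\mathbb R^{d\times d_2},$$
split after the first $r$ columns. Their signal energy is $\Phi=\|W_{A,s}\|^2+\|W_{B,s}\|^2$. For a temperature $\tau>0$, set
$$N_A=\mathbb E|W_AX|,\quad N_B=\mathbb E|W_BY|,\quad \alpha=\frac1{\tau N_AN_B},\quad M=W_B^\top W_A=\begin{pmatrix}M_{ss}&M_{sn}\\ M_{ns}&M_{nn}\end{pmatrix},\quad Z=\alpha M .$$
The score is $S(X,Y)=Y^\top ZX$. With independent marginal draws $X',Y'$, the loss is
$$\mathcal L=-2\,\mathbb ES(X,Y)+\mathbb E_X\log\mathbb E_{Y'}e^{S(X,Y')}+\mathbb E_Y\log\mathbb E_{X'}e^{S(X',Y)} .$$
By the Gaussian moment-generating function, each logarithmic term is half of $F=\|\Sigma_y^{1/2}Z\Sigma_x^{1/2}\|^2$. Hence
$$\mathcal L=F-2\langle J,Z\rangle=\alpha^2\mathcal A-2\alpha\mathcal B,\qquad \mathcal A=\|\Sigma_y^{1/2}M\Sigma_x^{1/2}\|^2,\quad \mathcal B=\langle W_{A,s},W_{B,s}\rangle. \tag{1}$$
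In particular, $\mathcal L$ is bounded below, and $Z$ is bounded on its sublevel sets.

### 3.3 Gradient flow

The function $N_A$ is a norm. By dominated convergence it is $C^1$ away from zero, with bounded gradient $\mathbb E[W_AXX^\top/|W_AX|]$. The same holds for $N_B$. Define
$$n_A=\nabla\log N_A,\qquad n_B=\nabla\log N_B,\qquad P=J-\Sigma_yZ\Sigma_x,\qquad \Delta=-2\langle P,Z\rangle=\mathcal L+F .$$
The gradient of (1) in $Z$ is $-2P$. By the chain rule, the flow $\dot\theta=-\nabla\mathcal L$ for $\theta=(W_A,W_B,\tau)$ is
$$\dot W_A=2\alpha W_BP+\Delta n_A,\qquad \dot W_B=2\alpha W_AP^\top+\Delta n_B,\qquad \tau\dot\tau=\Delta. \tag{2}$$
Write $\gamma=\|\dot\theta\|$, so that $\dot{\mathcal L}=-\gamma^2$. On a global trajectory, let $\mathcal L^*=\lim_{t\to\infty}\mathcal L(t)$.

Since $\langle n_A,W_A\rangle=1$, we have $\langle\dot W_A,W_A\rangle=2\langle P,Z\rangle+\Delta=0$, and likewise for $W_B$. Thus $C_A=\|W_A\|$ and $C_B=\|W_B\|$ are conserved. It follows that $n_A,n_B$ are bounded and $\alpha\asymp1/\tau$. Here and below, $\lesssim$ and $\asymp$ hide constants independent of time, and $c,C$ denote positive constants of this kind.

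When $\tau$ is bounded above, we have $\alpha\gtrsim1$, and (2) gives
$$|\Delta|\lesssim\gamma,\qquad \alpha\|W_BP\|+\alpha\|W_AP^\top\|\lesssim\gamma. \tag{3}$$

## 4 Main Results

### 4.1 Initialization and temperature regimes

We keep the terminology of the source paper.

**Definition 1 (Generic initialization).** An initialization is *generic* if its law is absolutely continuous on the product $\mathcal M$ of the spheres $\|W_A\|=C_A$ and $\|W_B\|=C_B$.

**Definition 2 (Regimes).** Consider a global trajectory with $\liminf_{t\to\infty}\tau>0$. It lies in $\mathcal B_{\rm bnd}$ if $\sup_t\tau<\infty$, and in $\mathcal B_{\rm reg}$ if $\mathcal L^*<0$.

### 4.2 Off-signal decay from dissipation

Define $E\ge0$ by
$$E^2=\|MA_\perp\|^2+\|B_\perp^\top M\|^2=\|M_{sn}\|^2+\|M_{ns}\|^2+2\|M_{nn}\|^2 .$$

**Theorem 1 (Nuisance interactions vanish).** *On every global trajectory with $\sup_t\tau<\infty$,*
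$$E(t)^3\lesssim\mathcal L(t)-\mathcal L^* .$$
*In particular, $M_{sn}$, $M_{ns}$, and $M_{nn}$ tend to zero on $\mathcal B_{\rm bnd}$.*

*Proof.* Since $JA_\perp=0$ and $\Sigma_xA_\perp=bA_\perp$,
$$-\langle W_BPA_\perp,\,W_AA_\perp\rangle=\alpha b\,\|\Sigma_y^{1/2}MA_\perp\|^2 .$$
By (3), this identity and its counterpart for the other encoder give $E^2\lesssim\gamma$.

Now $E$ is the Euclidean norm of a polynomial map of the bounded encoders. So $E^3$ is $C^1$, and
$$\Big|\frac{d}{dt}E^3\Big|\lesssim E^2\gamma\lesssim\gamma^2=-\dot{\mathcal L}. \tag{4}$$
Because $\int_0^\infty\gamma^2\,dt<\infty$, there are times $t_k\to\infty$ with $\gamma(t_k)\to0$, and hence $E(t_k)\to0$. Integrate (4) from $t$ to $t_k$ and let $k\to\infty$. $\square$

This proves Theorem 1 of the source paper for every initialization and every output dimension.

### 4.3 Convergence and generic non-collapse

The next two theorems show that the hypothesis of Theorem 1 holds generically and that the score does not vanish altogether.

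**Theorem 2 (Convergence and a temperature floor).** *Every trajectory is global and has $\inf_t\tau>0$. If $\sup_t\tau<\infty$, the trajectory has finite length and converges to an equilibrium, with*
$$a^2\mathcal L^*\in\mathbb Z,\qquad \mathcal L(t)-\mathcal L^*=O(t^{-2}).$$
*If the loss is ever negative, then $\sup_t\tau<\infty$.*

**Theorem 3 (Almost-sure negative loss).** *Suppose $d\ge2$ and $d_1-r,\ d_2-r\ge2$. Fix any $C_A,C_B>0$ and any initial temperature $\tau_0>0$. Under generic initialization, almost surely the loss becomes negative in finite time and the trajectory lies in $\mathcal B_{\rm reg}$.*

The proofs are in Appendices B and C. Theorem 3 is Corollary 2 of the source paper. The next statement contains its Corollaries 3 and 4.

**Corollary 4 (Score–encoder separation).** *Let $d\ge1$.*

*(i) Under generic initialization, almost surely $\Phi$, $W_{A,\perp}$, and $W_{B,\perp}$ are nonzero at every finite time.*

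*(ii) On $\mathcal B_{\rm reg}$, the temperature is bounded, $E(t)=O(t^{-2/3})$, $\lim\Phi>0$, and $\lim\|Z\|\ge-\mathcal L^*/(2\|J\|)>0$.*

*Proof.* (i) The loss is invariant under three reflections: negating $W_{A,\perp}$, negating $W_{B,\perp}$, and negating both signal blocks. By uniqueness (Appendix A), a trajectory that meets the fixed set of a reflection equals its own mirror image. It therefore starts in that fixed set, which is null in $\mathcal M$.

(ii) Theorems 1 and 2 give boundedness, convergence, and the rate. By (1), $-\mathcal L\le2\alpha\mathcal B\le\alpha\Phi$ and $-\mathcal L\le2\|J\|\|Z\|$. Pass to the limit. $\square$

### 4.4 Nuisance that persists in the limit

**Proposition 5 (An open basin).** *If $d\ge r+2$, there is a nonempty open subset of $\mathcal M\times(0,\infty)$ whose trajectories converge to global minimizers while both nuisance norms stay bounded away from zero.*

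Appendix B.3 derives this from the inequality that proves Theorem 2.

## 5 Discussion

The score is denoised because off-signal interactions force the state to move, and dissipation limits that motion. The regularity of the normalizer at rank-deficient encoders plays no role in this mechanism. It matters only for uniqueness, the temperature floor, and genericity, where one estimate (Lemma A.1) suffices.

**Limitations.** The rate $t^{-2/3}$ is not claimed to be sharp, and its constant depends on the trajectory. Theorem 3 keeps the original dimension conditions. It shows that the exceptional initializations are null, but does not recover the finer Hausdorff-dimension bounds in the source paper's appendix. That paper's scalar-output, capacity, ranking, and compression results are not revisited.

## A Regularity of the Normalizer

Let $\Lambda(x)=\log(2+1/x)$. Then $x\Lambda(x)$ is increasing and $\Lambda(xy)\le\Lambda(x)+\Lambda(y)$. Write $\sigma_2(W)$ for the second singular value, taken to be zero if $d=1$. The following lemma holds equally for $n_B$.

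**Lemma A.1 (Modulus of the normalizer gradient).** *For $W,W'$ in a compact set of nonzero matrices, and $\epsilon=\|W-W'\|>0$,*
$$\|n_A(W)-n_A(W')\|\lesssim\epsilon\,\Lambda\big(\epsilon+\sigma_2(W)\big).$$

*Proof.* Since $1/N_A$ is bounded and Lipschitz on the set, it suffices to treat $\nabla N_A$. The unit vectors along $WX$ and $W'X$ differ by at most
$$2\min\Big\{1,\frac{\epsilon|X|}{|WX|}\Big\}\le\frac{4\epsilon|X|}{|WX|+\epsilon|X|}.$$
Put $\rho=\epsilon+\sigma_2(W)$. In right singular coordinates of $W$, we have $|Wx|+\epsilon|x|\gtrsim|x_1|+\rho|x_2|$. Also, $|x|^2$ times the density of $X$ is at most $Ce^{-c|x|^2}$. Therefore
$$\frac{\|\nabla N_A(W)-\nabla N_A(W')\|}{\epsilon}\lesssim\iint\frac{e^{-c(x_1^2+x_2^2)}}{|x_1|+\rho|x_2|}\,dx_1dx_2\lesssim\int e^{-cx_2^2}\Lambda(\rho|x_2|)\,dx_2\lesssim\Lambda(\rho).\qquad\square$$

**Well-posedness.** By the Peano and Osgood theorems, a vector field with local modulus of continuity $O(\epsilon\log(1/\epsilon))$ has a unique maximal solution through each point, in both time directions (Hartman, 2002, Chapters II–III). Lemma A.1 shows that (2) is such a field. It also shows that (2) is locally Lipschitz where both encoders have rank at least two.

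**Projected gradients.** For $\|W\|=C_A$ and an orthogonal projector $\Pi$ on $\mathbb R^d$,
$$\|\Pi\,n_A(W)\|\lesssim\|\Pi W\|\,\Lambda(\|\Pi W\|),\qquad \|n_A(W)A_s\|\lesssim\|WA_s\|\,\Lambda(\|WA_s\|). \tag{5}$$
Indeed, $N_A$ is unchanged by negating $\Pi W$, so $\Pi n_A$ vanishes at $W'=W-\Pi W$. If $\|\Pi W\|\le C_A/2$, apply the lemma. Otherwise use boundedness of $n_A$. The second bound follows in the same way by negating the signal columns.

## B Convergence and the Temperature Floor

### B.1 An explicit gradient inequality

**Lemma B.1.** *Given upper bounds on $\tau$ and $\mathcal L$, the following holds uniformly for encoders in $\mathcal M$:*
$$\operatorname{dist}(a^2\mathcal L,\mathbb Z)^{3/4}\lesssim\gamma .$$

*Proof.* Put $U_A=W_A\Sigma_x^{1/2}$, $U_B=W_B\Sigma_y^{1/2}$, $V=a\alpha U_B^\top U_A$, and $R=J-V$. Since $\Sigma_y^{1/2}J\Sigma_x^{1/2}=aJ$,
$$\|R\|^2=r+a^2\mathcal L,\qquad aP=\Sigma_y^{1/2}R\,\Sigma_x^{1/2}.$$
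So $R$ and $V$ are bounded, and (3) gives $\|U_BR\|+\|U_AR^\top\|\lesssim\gamma/\alpha$. It follows that
$$\|R^\top V\|+\|VR^\top\|\lesssim\gamma,\qquad \|R^\top VR^\top\|=a\alpha\|(U_BR)^\top U_AR^\top\|\lesssim\gamma^2. \tag{6}$$

Because $JJ^\top J=J$, we have
$$R^\top JR^\top=R^\top JJ^\top JR^\top .$$
Substitute $J=R+V$ and expand. Ignoring transposes, every term containing $V$ has a run of $V$'s with an $R$ on each side. A run of length one contributes $O(\gamma^2)$ by the second bound in (6). A longer run contributes $O(\gamma)$ at each end by the first. Thus
$$\|R^\top RR^\top-R^\top RR^\top RR^\top\|\lesssim\gamma^2 .$$
Every singular value $\rho$ of $R$ therefore satisfies
$$\operatorname{dist}(\rho^2,\{0,1\})^{3/2}\le2\rho^3|1-\rho^2|\lesssim\gamma^2 .$$
The lemma follows because the numbers $\rho^2$ sum to $r+a^2\mathcal L$. $\square$

### B.2 Proof of Theorem 2

*Step 1 (finite length).* If the maximal time is finite, then $\int\gamma\,dt<\infty$ by Cauchy–Schwarz.

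Suppose instead that the trajectory is global and $\tau$ is bounded above. Since $\liminf\gamma=0$, Lemma B.1 gives $a^2\mathcal L^*\in\mathbb Z$. For large $t$, it then gives $h^{3/4}\lesssim\gamma$, where $h=\mathcal L-\mathcal L^*$. While $h>0$, the identity $\dot h=-\gamma^2$ yields
$$\dot h\le-ch^{3/2},\qquad \gamma\lesssim-\frac d{dt}h^{1/4}. \tag{7}$$
If $h$ reaches zero, the trajectory is stationary from then on. Hence $h=O(t^{-2})$ and the length is finite.

*Step 2 (a trajectory of finite length has positive limiting temperature).* Suppose that $\tau\to0$. Then $M=Z/\alpha\to0$, so the limiting encoders have orthogonal ranges. Let $\Pi$ project onto the range of the limit of $W_B$. Then
$$\psi=\|\Pi W_A\|^2+\|(I-\Pi)W_B\|^2+\tau^2$$
is positive and tends to zero. In $\dot\psi/2$, the two terms containing $P$ add up to $2\langle Z,P\rangle=-\Delta$ and cancel $\tau\dot\tau$. So
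$$\tfrac12\dot\psi=\Delta\big(\langle n_A,\Pi W_A\rangle+\langle n_B,(I-\Pi)W_B\rangle\big).$$
By (3) and (5), $|\dot\psi|\lesssim\gamma\,\psi\log(1/\psi)$ for small $\psi$. Thus $\log\log(1/\psi)$ has an integrable derivative, which contradicts $\psi\to0$.

*Step 3 (conclusion).* A solution with finite maximal time would converge inside the state space and could be continued. So every trajectory is global. If $\tau$ is bounded above, the trajectory converges inside the state space, and its limit is an equilibrium by continuity of (2).

If $\mathcal L(t_0)<0$, then $|\mathcal L(t_0)|\le2\alpha\mathcal B\lesssim1/\tau$ for $t\ge t_0$. So $\tau$ is bounded above, and Steps 1–2 bound it away from zero. If the loss is never negative, then $\Delta=\mathcal L+F\ge0$ and $\tau\ge\tau(0)$. $\square$

### B.3 Proof of Proposition 5

Choose orthonormal vectors $u_1,\dots,u_{r+2}\in\mathbb R^d$. Let both signal blocks be positive multiples of $[u_1\cdots u_r]$. Let the two nuisance blocks have ranges $\mathbb Ru_{r+1}$ and $\mathbb Ru_{r+2}$, and scale the encoders to lie in $\mathcal M$. Then $M$ is a positive multiple of $J$, so some temperature $\tau_*$ gives $Z=J/a^2$. At this state $\theta_*$ we have $R=0$, and the loss takes its minimum value $-r/a^2$.

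For initial states near $\theta_*$, (7) holds with $h=\mathcal L+r/a^2$ and uniform constants as long as $\tau\le2\tau_*$. The distance travelled during that time is $O(h(0)^{1/4})$. Hence trajectories starting close enough to $\theta_*$ stay forever in any prescribed small neighborhood of it. Their nuisance norms stay bounded away from zero. By Theorem 2 they converge, and integrality of $a^2\mathcal L^*$ forces $\mathcal L^*=-r/a^2$. $\square$

## C Generic Entry into Negative Loss

Let $\mathcal X=\mathcal M\times(0,\infty)$. Call a state *exceptional* if both nuisance blocks have rank at least two and the loss is nonnegative along its entire forward trajectory. On such a trajectory $\Delta=\mathcal L+F\ge\max\{\mathcal L,F\}\ge0$, so $\tau$ is nondecreasing. Put
$$\delta=\Delta/\alpha=2(\alpha\mathcal A-\mathcal B),\qquad \kappa=\Lambda(\sigma_2(W_A))+\Lambda(\sigma_2(W_B)).$$
A prime denotes differentiation in the clock $s=\int_0^t\alpha\,dt$. In this clock, (2) reads
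$$\theta'=v+\delta n,\qquad v=2\nabla\mathcal B-\alpha\nabla\mathcal A,\qquad n=(n_A,n_B,1/\tau). \tag{8}$$
The maps $v$ and $\delta$ are $C^1$, and Lemma A.1 bounds difference quotients of $n$ by a multiple of $\kappa$. We first show that $\delta\kappa\to0$ on exceptional trajectories. We can then compare two of them without smoothing the field.

### C.1 Nuisance rank

Let $x_i$ be the columns of $W_{A,\perp}$, and let $\omega=\sum_{i<j}|x_i\wedge x_j|^2$ be the sum of the squared areas spanned by pairs of columns. This is the second elementary symmetric function of the squared singular values of $W_{A,\perp}$. Hence
$$\omega^{1/2}\lesssim\sigma_2(W_{A,\perp})\le\sigma_2(W_A)\le\omega^{1/4}+\Phi^{1/2}. \tag{9}$$
Every argument about $\omega$ below applies to the other encoder as well.

**Lemma C.1 (Area inequality).** *There is a function $m\ge c>0$, with $m(W_A)\to\infty$ as $\sigma_2(W_A)\to0$, such that on exceptional trajectories*
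$$\frac d{dt}\log\omega\ge m(W_A)\,\Delta-C\tau^{-2}. \tag{10}$$
*In particular, both nuisance ranks remain at least two, and $\kappa\lesssim1+t$.*

*Proof.* Let $g\sim\mathcal N(0,I_d)$. A matrix and its transpose have the same nonzero singular values, so $N_A=\mathbb E|\Sigma_x^{1/2}W_A^\top g|$. Differentiating gives
$$n_A=TW_A\Sigma_x,\qquad T=\frac1{N_A}\,\mathbb E\frac{gg^\top}{|\Sigma_x^{1/2}W_A^\top g|},$$
where $T$ is finite when $\operatorname{rank}W_A\ge2$. By (2), all nuisance columns solve the same linear equation,
$$\dot x_i=Dx_i,\qquad D=b\,(\Delta T-2\alpha^2W_B\Sigma_yW_B^\top).$$
Therefore $\frac d{dt}|x_i\wedge x_j|^2=2\operatorname{tr}(\Pi D)\,|x_i\wedge x_j|^2$, where $\Pi$ projects onto a plane containing $x_i$ and $x_j$. Summing proves (10) while $\omega>0$, with $m=2b\min_\Pi\operatorname{tr}(\Pi T)$ and the minimum taken over rank-two orthogonal projectors.

We have $\operatorname{tr}(\Pi T)\gtrsim\mathbb E[|\Pi g|^2/|g|]$, which is a positive constant. Now let $W_A$ tend to a rank-one matrix and let $\Pi$ converge. By Fatou's lemma, $\liminf\operatorname{tr}(\Pi T)$ is at least a positive multiple of $\mathbb E[|\Pi g|^2/|\langle u,g\rangle|]$, for the limiting $\Pi$ and some unit vector $u$. This expectation is infinite, because the range of $\Pi$ contains a unit vector orthogonal to $u$. Compactness gives the asserted divergence of $m$.

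Finally, (10) and $\tau\ge\tau(0)$ give $\omega(t)\ge\omega(0)e^{-Ct}$. So $\omega$ never vanishes, and (9) bounds $\kappa$. $\square$

### C.2 Tails of exceptional trajectories

**Lemma C.2.** *On an exceptional trajectory, $s\to\infty$, $\Phi\to0$, and $\delta\kappa\to0$. Moreover, either $\tau\to\infty$ or the trajectory converges to a state with $M=0$.*

*Proof.* Suppose first that $\tau$ is bounded, so that $s\asymp t$. By Theorem 2 the trajectory converges to an equilibrium. There $\mathcal L+F=\Delta=0$, so $\mathcal L=0$ and $M=0$. Then $P=J$, and (2) forces $\Phi=0$.

Along the trajectory, $\|M\|^2\lesssim F\le\Delta\lesssim\gamma$. The calculation (4), with $\|M\|$ in place of $E$, gives $\|M\|^3\lesssim\mathcal L\lesssim t^{-2}$. Thus $\delta\lesssim\mathcal L+F\lesssim t^{-4/3}$. Since $\kappa\lesssim1+t$, we obtain $\delta\kappa\to0$.

For the rest of the proof, suppose that $\tau\to\infty$.

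*Step 1 ($\delta$ and $\mathcal B$ tend to zero).* Since $\dot{\mathcal L}\le-\dot\tau^2$,
$$\frac d{dt}(\tau\mathcal L)\le\dot\tau(\mathcal L-\Delta)=-\dot\tau F\le0 .$$
If $\tau\mathcal L$ had a positive limit, then $\tau^2\Delta\ge\tau^2\mathcal L\to\infty$. By (10), eventually $\frac d{dt}\log\omega\ge c\Delta=c\tau\dot\tau$. This is impossible because $\omega$ is bounded. So $\tau\mathcal L\to0$.

Since $F\lesssim\tau^{-2}$, both $\delta=(F+\mathcal L)/\alpha$ and $2\mathcal B=(F-\mathcal L)/\alpha$ tend to zero. Also $\tau'=\delta/\tau$ is bounded, so $s\to\infty$.

*Step 2 (the signal vanishes).* The signal columns of (2), together with (5), give
$$\mathcal B'=2\Phi+O\big(\alpha\Phi+\delta\,\Phi\,\Lambda(\sqrt\Phi)\big). \tag{11}$$
The error tends to zero and $\mathcal B\to0$, so $\int_s^{s+1}\Phi\to0$. As $\Phi'$ is bounded, $\Phi\to0$.

Moreover, eventually $\mathcal B<\tau^{-2}$. Indeed, whenever $\mathcal B\ge\tau^{-2}$, we have $\Phi\ge2\tau^{-2}$ and $0\le\delta\le2\alpha\mathcal A$. Then (11) reads $\mathcal B'=\Phi\,(2+O(\tau^{-1}\log\tau))$, which is positive at late times. If this happened at a late time, $\mathcal B$ would increase forever from a positive value, contradicting $\mathcal B\to0$. By (1), at late times we therefore have
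$$\|M\|^2\lesssim\tau^2F\le\tau^2\mathcal L+C/\tau. \tag{12}$$

*Step 3 ($\tau^2\mathcal L$ stays away from zero).* Consider the bounded matrix $Q=W_AW_A^\top-W_BW_B^\top$. The terms containing $P$ cancel in its derivative, leaving
$$\frac d{dt}\|Q\|^2=4\Delta\big(\langle QW_A,n_A\rangle-\langle QW_B,n_B\rangle\big).$$
Where $M=0$, the bracket equals
$$\frac1{N_A}\mathbb E\frac{|W_A^\top W_AX|^2}{|W_AX|}+\frac1{N_B}\mathbb E\frac{|W_B^\top W_BY|^2}{|W_BY|}>0 .$$
By compactness of $\mathcal M$, there is $\epsilon_0>0$ such that $\frac d{dt}\|Q\|^2\ge c\frac d{dt}\tau^2$ whenever $\|M\|\le\epsilon_0$.

Suppose that $\tau^2\mathcal L\to0$ along times $t_k\to\infty$. Since $\mathcal L$ is nonincreasing, $\tau^2\mathcal L$ grows at most fourfold between $t_k$ and the time at which $\tau$ has doubled. For large $k$, (12) gives $\|M\|\le\epsilon_0$ throughout this interval. Then $\|Q\|^2$ increases by at least $3c\,\tau(t_k)^2$, which contradicts its boundedness.

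*Step 4 ($\kappa$ is bounded).* By Step 3, eventually $\Delta\ge c\tau^{-2}$. So (10) gives
$$\frac d{dt}\log\omega\ge\tau^{-2}\big(c\,m(W_A)-C\big).$$
By (9) and $\Phi\to0$, the right side is positive at all late times at which $\omega$ is below a fixed threshold. Hence $\inf_t\omega>0$, and likewise for the other encoder. Thus $\kappa$ is bounded and $\delta\kappa\to0$. $\square$

### C.3 One cone argument for both temperature regimes

An *end* is either a state of $\mathcal X$ with $M=0$ and $\Phi=0$, or the symbol $\infty$. The neighborhoods of $\infty$ are the sets $\{\Phi<\rho,\ \tau>1/\rho\}\subset\mathcal X$ with $\rho>0$.

**Lemma C.3.** *For each end $p$, there are an open neighborhood $O_p$ and a number $\epsilon>0$ with the following property. The set $\mathcal E_p$ of exceptional states whose forward trajectories stay in $O_p\cap\{\delta\kappa\le\epsilon\}$ is null in $\mathcal X$.*

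*Proof.* For finite $p$, let $H$ be the Hessian of $2\mathcal B-\alpha(p)\mathcal A$ at $p$. For $p=\infty$, let $H$ be the constant Hessian of $2\mathcal B$. In both cases $H$ is symmetric and annihilates the temperature direction.

*Step 1 (linear approximation).* For any $\epsilon>0$, the maps $v-H\theta$ and $\delta$ are $\epsilon$-Lipschitz on a small enough $O_p$:

- For finite $p$, the quantities $\mathcal A$, $\nabla\mathcal A$, and $\nabla\mathcal B$ vanish at $p$. Hence $Dv(p)=H$ and $\nabla\delta(p)=0$.
- For $p=\infty$, we have $v-H\theta=-\alpha\nabla\mathcal A$. Both $\alpha$ and its Lipschitz constant are $O(\rho)$, and the Lipschitz constant of $\mathcal B$ is $O(\sqrt\rho)$.

Let $w(s)=\theta_1(s)-\theta_2(s)$ be the difference of two solutions of (8) starting in $\mathcal E_p$. By Lemma C.2 it is defined for all $s\ge0$. Write
$$\delta_1n_1-\delta_2n_2=\delta_1(n_1-n_2)+(\delta_1-\delta_2)n_2 .$$
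Lemma A.1 gives $\|n_1-n_2\|\lesssim\kappa_1\|w\|$. Hence, with $C$ independent of $\epsilon$ and of the two solutions,
$$\|w'-Hw\|\le C\epsilon\|w\|. \tag{13}$$

*Step 2 (an expanding direction).* Choose a unit vector $u\in\mathbb R^d$. For finite $p$, take it in the range of $W_A$ at $p$, so that $W_B^\top u=0$. Let $w_0$ perturb the first signal columns of $W_A$ and $W_B$ by $u$ and $\lambda u$, respectively. Then
$$\langle Hw_0,w_0\rangle=4\lambda-O(\lambda^2),$$
which is positive for a small fixed $\lambda>0$. Choose $\mu>0$ outside the spectrum of $H$, small enough that the quadratic form
$$q(w)=\langle(H-\mu I)w,w\rangle$$
is positive at $w_0$. Projecting $w_0$ onto a tangent space of $\mathcal X$ changes it by $O(\sqrt\Phi)$. So for small $O_p$, the tangent space at every point of $O_p$ contains a vector with $q>0$.

*Step 3 (secants avoid the cone).* Choose $\epsilon$ with $C\epsilon\le\operatorname{dist}(\mu,\operatorname{spec}H)$. Then (13) gives $\|w'-Hw\|\le\|(H-\mu I)w\|$, so
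$$\tfrac12\,q(w)'=\mu\,q(w)+\|(H-\mu I)w\|^2+\langle(H-\mu I)w,\ w'-Hw\rangle\ge\mu\,q(w).$$
But $q(w)\le\langle Hw,w\rangle$ is bounded above, because the encoders are bounded. Therefore $q(w(0))\le0$. In other words, $q\le0$ on every difference of two points of $\mathcal E_p$.

If $\mathcal E_p$ had positive outer measure, it would contain a Lebesgue density point. At such a point, every tangent direction of $\mathcal X$ is a limit of secant directions of $\mathcal E_p$. Then $q\le0$ on that tangent space, contradicting Step 2. $\square$

### C.4 Proof of Theorem 3

*The exceptional set is null in $\mathcal X$.* Choose countably many of the open sets $O_p$ that cover all finite ends, and add $O_\infty$. By Lemmas C.1 and C.2, every exceptional trajectory lies in one of the corresponding sets $\mathcal E_p$ at some integer time $t$.

By Lemma C.1, these trajectories stay in the open set where both encoders have rank at least two. The vector field is locally Lipschitz there, so its backward flow maps are locally Lipschitz and send null sets to null sets. The exceptional set is therefore covered by countably many null sets.

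*It is null on every temperature slice.* By Fubini's theorem, there are temperatures $\tau_j\downarrow\tau_0$ whose exceptional slices are null in $\mathcal M$. An exceptional state with temperature $\tau_0$ and $M\ne0$ has $\Delta\ge F>0$.

On the open set where $\Delta>0$ and both encoder ranks are at least two, we may use $\tau$ as time. The resulting equation on $\mathcal M$ is locally Lipschitz. It carries the given state to an exceptional state at temperature $\tau_j$ for all large $j$. Pulling back these countably many null slices shows that the exceptional states with temperature $\tau_0$ and $M\ne0$ form a null subset of $\mathcal M$.

*Conclusion.* Under the stated dimension conditions, the encoders with $M=0$ or with a nuisance block of rank below two form a proper algebraic subset of $\mathcal M$, which is null. Hence, for almost every initialization at temperature $\tau_0$, the loss becomes negative in finite time. Theorem 2 then places the trajectory in $\mathcal B_{\rm reg}$. $\square$
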